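# The Halfspace Depth for Curves Can Rank Translates of One Curve in Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data depth is meant to order observations from the centre outwards. Lafaye de Micheaux, Mozharovskyi and Vimond (2021) extended Tukey's depth to unparameterized curves, and proved boundedness, similarity invariance and vanishing at infinity. We show that their depth can produce any order, even when all the curves are translates of one template. In dimension $d\ge2$, a typical rectifiable template $\mathcal C$, in the sense of Baire, has the following property. For every $n\ge3$ and all $z_1,\dots,z_n$ in general position, the sample depths of $\mathcal C+\sigma z_1,\dots,\mathcal C+\sigma z_n$ take each of the $n!$ strict orders at arbitrarily small values of $\sigma$. A population version holds for every shift distribution with a density. Simple templates also misbehave. For a regular polygon with a large even number of sides and small Gaussian shifts, the centre-outward order is asymptotically reversed. For a narrow letter V with small Gaussian shifts, the deepest translate lies arbitrarily many standard deviations from the centre.

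## 1 Introduction

We ask what can be guaranteed about the order that the halfspace depth for curves assigns to a bundle of curves. We work in a model where the right answer is not in doubt: each curve is a translate of the same template.

The halfspace depth of Tukey (1975) measures how central a point is in a distribution. Following Liu (1990), Zuo and Serfling (2000) required four properties of a depth. Two of them, maximality at a centre of symmetry and decrease along rays from the deepest point, concern the order itself. Versions for functional data are discussed by Nieto-Reyes and Battey (2016) and Gijbels and Nagy (2017).

Lafaye de Micheaux, Mozharovskyi and Vimond (2021), hereafter LMV, introduced a halfspace depth for unparameterized curves. They use the order it induces to flag outliers, to draw boxplots, to run rank tests, and to choose a representative of a bundle of brain fibres. Their Theorem 3.2 gives boundedness, similarity invariance and vanishing at infinity. They leave out the two order properties because the space of curves has no linear structure. Two other depths for plane curves have appeared since: the stabbing depth of Durocher, Leblanc and Szabados (2023), and the band depth of Wang, Leblanc and McNicholas (2026), for which the same three properties are proved.

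On the translates of one curve, however, symmetry and rays have their usual meaning, so the order properties can be tested. The evidence in LMV is mixed. In their Figure 1 the deepest of fifty letters S is close to the centre of symmetry. In their Section 5.1, for concentric circles with radius uniform on $[0,1]$, the deepest radius is $0.425$ instead of $1/2$. This example is the closest earlier result that we know of, and it suggests a moderate bias.

We show that no order can be excluded. In every dimension $d\ge2$ there is one template that works for all samples of at least three shifts in general position: as the scale of the shifts tends to zero, the depth ranking runs through all permutations. Such templates are typical in the sense of Baire (Theorem 3.1). For shifts with a given density, the population depth of a typical template can imitate any continuous score (Theorem 3.2).

These theorems concern ranks, and the depth differences in their proofs are small. We therefore also study explicit templates with small shifts. Regular polygons with many sides reverse the natural order. For a letter V and for smooth arcs, with Gaussian shifts, the centre is beaten by a margin that does not vanish.

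Earlier negative results for functional depths are of another kind. They show that a depth can be zero almost everywhere (Dutta, Ghosh and Chaudhuri, 2011; Kuelbs and Zinn, 2013; Chakraborty and Chaudhuri, 2014), or that one axiom fails in an example (see, e.g., Staerman, Mozharovskyi and Clémençon, 2019). We borrow two ideas from elsewhere. The passage from approximation to a typical universal object goes back to Marcinkiewicz (1935); see Grosse-Erdmann (1999). Our duality argument for sums of ridge functions follows Cybenko (1989) and Hornik (1991). The new ingredient is a small modification of an arbitrary curve that makes its depth compute a prescribed sum of ridge functions.

Section 2 describes the model. Section 3 states the main results, Section 4 treats the explicit templates, and Section 5 concludes. The proofs are in the Supplementary Materials, which follow the references.

## 2 A Location Model for Curves

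### 2.1 The Curve Depth

Throughout, $d\ge2$. We write $\mathcal S$ for the unit sphere of $\mathbb R^d$, $H_{u,x}=\{y:u^\top y\ge u^\top x\}$, and $\Phi$ for the standard normal distribution function.

Let $\mathbb W$ be the Banach space of absolutely continuous paths $\beta:[0,1]\to\mathbb R^d$, with norm $|\beta(0)|+\int_0^1|\beta'|$. Every rectifiable curve has a parametrization in $\mathbb W$. The *length measure* of $\beta$ is
$$\lambda_\beta(E)=\int_0^1 1_E(\beta(t))\,|\beta'(t)|\,dt .$$
It has no atoms, and its total mass is the length $L(\beta)$. A nonconstant $\beta$ defines a curve $\mathcal C$ with arc-length probability measure $\mu_{\mathcal C}=\lambda_\beta/L(\beta)$.

**Definition 2.1 (LMV).** Let $\mathcal X$ be a random curve with law $P$, and let $Q_P=\mathbb E\,\mu_{\mathcal X}$. The *curve depth* of $\mathcal C$ is
$$D(\mathcal C|P)=\int\inf_{u\in\mathcal S}\frac{Q_P(H_{u,x})}{\mu_{\mathcal C}(H_{u,x})}\,d\mu_{\mathcal C}(x),$$
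where $a/0=\infty$ for $a>0$ and $0/0=0$. The sample depth is obtained by taking for $P$ the empirical law of the sample.

### 2.2 Translates of a Template

Fix a curve $\mathcal C$, called the *template*, a random vector $Z$ with law $\nu$, and a scale $\sigma>0$. Let $P_\sigma$ be the law of $\mathcal C+\sigma Z$, and put
$$D_\sigma(z|\nu)=D(\mathcal C+\sigma z\,|\,P_\sigma).$$
If $\nu_n$ is the empirical law of $z_1,\dots,z_n$, then $D_\sigma(z_i|\nu_n)$ is the depth of the $i$th curve in the sample $\mathcal C+\sigma z_1,\dots,\mathcal C+\sigma z_n$. Small values of $\sigma$ describe thin bundles. We write $\Omega_\nu$ for the interior of the convex hull of the support of $\nu$.

A property holds for a *typical template* if it holds for all paths in a countable intersection of dense open subsets of $\mathbb W$. By Baire's theorem, such templates are dense. Convergence in $\mathbb W$ implies convergence in the Fréchet distance, convergence of lengths, and weak convergence of length measures.

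## 3 Orders Induced by the Curve Depth

### 3.1 Sample and Population Versions

Points $z_1,\dots,z_n$ are in *general position* if no two of the vectors $z_i-z_l$, $i<l$, are linearly dependent. A sample from a density is in general position almost surely.

**Theorem 3.1.** *Let $d\ge2$. A typical template has the following property. For every $n\ge3$, all $z_1,\dots,z_n\in\mathbb R^d$ in general position, and every permutation $(i_1,\dots,i_n)$ of $(1,\dots,n)$, there are arbitrarily small $\sigma>0$ such that*
$$D_\sigma(z_{i_1}|\nu_n)<D_\sigma(z_{i_2}|\nu_n)<\dots<D_\sigma(z_{i_n}|\nu_n).$$

The template does not depend on $n$, on the shifts or on the permutation. Only $\sigma$ does. By contrast, the ranking of the points $\sigma z_i$ by any similarity-invariant multivariate depth is the same for all $\sigma$.

**Theorem 3.2.** *Let $d\ge2$ and let $\nu$ have a density. A typical template has the following property. For every continuous $f:\Omega_\nu\to\mathbb R$, there are $\sigma_k\to0$, $A_k\in\mathbb R$ and $b_k>0$ such that*
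$$\frac{D_{\sigma_k}(z|\nu)-A_k}{b_k}\longrightarrow f(z)$$
*uniformly on compact subsets of $\Omega_\nu$.*

**Remark 1.** For one configuration and one permutation, the proof of Theorem 3.1 gives a dense open set of templates that realize the permutation at some scale. Hence it is realized by polynomial paths arbitrarily close to any given path.

### 3.2 Consequences for the Depth Properties

Let $\nu=N(0,I_d)$. The model is then symmetric about $\mathcal C$, and the Tukey depth of the shift $z$ is $\Phi(-|z|)$. Take a typical template and apply Theorem 3.2 with $f(z)=|z|$. For independent $Z,Z'\sim\nu$, dominated convergence gives
$$\mathbb P\{D_{\sigma_k}(Z|\nu)>D_{\sigma_k}(0|\nu)\}\to1,\qquad
\mathbb P\{D_{\sigma_k}(Z|\nu)>D_{\sigma_k}(Z'|\nu)\ \big|\ |Z|>|Z'|\}\to1 .$$
Thus nearly the whole population is deeper than its centre, and Kendall's correlation between the curve depth and the Tukey depth of the shift tends to $-1$. Along other sequences of scales, the same template gives correlations tending to $+1$ (take $f=-|z|$) and to $0$ (take a nonzero linear $f$).

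One comparison does survive. For every template, every $\nu$, every $\sigma>0$ and every $z\in\Omega_\nu$,
$$D_\sigma(z|\nu)\ \ge\ \inf_{u\in\mathcal S}\nu(H_{u,z}).\tag{3.1}$$
So the centre of a Gaussian bundle always has depth at least $1/2$, although its rank can be arbitrarily low.

## 4 Examples with Explicit Limits

**Regular polygons.** The next result covers both populations and finite samples.

**Theorem 4.1.** *Let $d=2$, let $\nu$ be any law with $\mathbb E|Z|<\infty$, and let $B\subset\Omega_\nu$ be nonempty and compact. There are $N_0$ and $C_0$, depending only on $\nu$ and $B$, with the following property. Let $N\ge N_0$ be even, and let $\mathcal C$ be a regular $N$-gon with unit sides and outer unit normals $v_1,\dots,v_N$. Put $T(z)=\frac1{2N}\sum_j\mathbb P\{v_j^\top(Z-z)=0\}$. Then*
$$\limsup_{\sigma\to0}\ \sup_{z\in B}\left|\frac{\sin(2\pi/N)}{\sigma}\Big(D_\sigma(z|\nu)-\frac12-T(z)\Big)-\frac2\pi\,\mathbb E|Z-z|\right|\le C_0\frac{\log N}{N}.$$

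If $\nu$ has a density, then $T=0$. The depth is then, approximately, an *increasing* affine function of the mean distance $\mathbb E|Z-z|$, which is a measure of outlyingness. For $\nu=N(0,I_2)$ this mean distance increases strictly with $|z|$. Two independent curves are therefore ranked in the wrong order with probability tending to one, as $\sigma\to0$ and then $N\to\infty$.

Large samples are not needed. Let $z_1,\dots,z_n$ be distinct, and suppose that no side of the polygon is parallel to any $z_i-z_l$. Then $T(z_i)=1/(2n)$ for $\nu=\nu_n$. Take $N$ large and then $\sigma$ small. Among the $z_i$ interior to the convex hull of the sample, a smaller value of $\sum_l|z_l-z_i|$ now implies a smaller depth.

**A letter V.** Two segments suffice to displace the deepest curve.

**Proposition 4.2.** *Let $d=2$ and $\nu=N(0,I_2)$. Let $\mathcal C$ consist of two unit segments with a common endpoint, meeting at an angle $\phi\in(0,\pi)$. Let $v_1,v_2$ be their unit normals pointing out of the convex hull, and put $g_j=\Phi(-v_j^\top z)$. Then*
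$$\lim_{\sigma\to0}D_\sigma(z|\nu)=\frac12\sum_{j=1}^2\min\{g_j,\ 1-g_j/2\}.$$
*If $D_\sigma(z_\sigma|\nu)\ge\sup_zD_\sigma(z|\nu)-o(1)$ as $\sigma\to0$, then $D_\sigma(z_\sigma|\nu)\to2/3$ and*
$$|z_\sigma|\to\frac{\Phi^{-1}(2/3)}{\sin(\phi/2)}.$$

The centre has limiting depth $1/2$, so (3.1) is sharp there. For an angle of $10^\circ$, the deepest translate is about $4.9$ standard deviations from the centre.

**Smooth arcs.** The preference for small circles seen by LMV has a general counterpart.

**Proposition 4.3.** *Let $d\ge2$ and $\nu=N(0,I_d)$. Let $\mathcal C$ be given by an injective $C^2$ path with nonvanishing derivative, and suppose that $\mu_{\mathcal C}$ gives no mass to any hyperplane. Place the origin in the interior of the convex hull of $\mathcal C$. Then*
$$\limsup_{\sigma\to0}D(\mathcal C|P_\sigma)<1=\lim_{\sigma\to0}D\big((1-\sqrt\sigma)\,\mathcal C\,\big|\,P_\sigma\big).$$

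Comparing diameters shows that the shrunken curve is at Fréchet distance at least $\sqrt\sigma\operatorname{diam}(\mathcal C)/2$ from every curve of the population. The bundle has width of order $\sigma$, so this curve is a gross outlier.

## 5 Concluding Remarks

For $d\ge2$, Theorem 3.2 of LMV cannot be supplemented by maximality at the centre or by monotonicity along rays, even in a Gaussian location model. In that model, no strict order of finitely many translates can be ruled out without assumptions on the template or the scale.

The failure is not forced by invariance to parametrization. The Tukey depth of the centroid $\int x\,d\mu_{\mathcal C}(x)$ has that invariance, and it orders translates exactly as Tukey's depth orders the shifts. Our construction exploits a feature specific to Definition 2.1. In a thin bundle, the points inside the convex hull of the template can all have point depth close to one. The order is then decided by a very short part of the curve near the boundary of the hull.

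Our results concern the exact depth, and we do not study its Monte Carlo approximation. We give no rate for the scales in Theorems 3.1 and 3.2, and we do not claim that any one smooth template produces all orders. Finding useful conditions on the template under which the order is centre-outward remains open.

---

# Supplementary Materials

## S1 The Point Depth in the Location Model

For a probability measure $\rho$ on $\mathbb R^d$ and $W\sim\rho$, put
$$g_\rho(u,a)=\mathbb P(u^\top W\ge-a),\qquad u\in\mathcal S,\ a\in[-\infty,\infty].$$
This is nondecreasing in $a$. For a nonconstant path $\beta$ and $\sigma>0$, define
$$R(x,u)=\frac{\int g_\rho\big(u,\,u^\top(y-x)/\sigma\big)\,d\lambda_\beta(y)}{\lambda_\beta(H_{u,x})},\qquad r(x)=\inf_{u\in\mathcal S}R(x,u),\qquad I_\sigma(\beta,\rho)=\int r\,d\lambda_\beta .$$
We call $r(x)$ the *point depth* and $u^\top(y-x)/\sigma$ the *height* of $y$. Since $R$ is Borel, $r$ is universally measurable.

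The numerator of $R$ equals $Q(H_{u,x})$, where $Q$ is the convolution of $\lambda_\beta$ with the law of $\sigma W$. Translating all curves by $-\sigma z$ therefore gives
$$D_\sigma(z|\nu)=I_\sigma(\beta,\rho)/L(\beta)\quad\text{when $\rho$ is the law of }Z-z.\tag{S1}$$

**Lemma S1.**

(a) *$0\le r\le1$.*

(b) *If $\lambda_\beta(H_{u,x})>0$, then $R(x,u)\ge g_\rho(u,0)$.*

(c) *Let $\rho_k\to\rho$ weakly, $u_k\to u$ and $a_k\to a\in[-\infty,\infty]$. Then $\limsup g_{\rho_k}(u_k,a_k)\le g_\rho(u,a)$. If $\mathbb P(u^\top W=-a)=0$, then $g_{\rho_k}(u_k,a_k)\to g_\rho(u,a)$.*

(d) *Let $\rho_k\to\rho$, $u_k\to u$, $x_k\to x$, $\sigma_k\to0$ and $\beta_k\to\beta$ in $\mathbb W$. Let $R_k$ be the ratio for $(\beta_k,\rho_k,\sigma_k)$. If $\lambda_\beta(H_{u,x})>0$, then*
$$\liminf R_k(x_k,u_k)\ge1-\lambda_\beta(\partial H_{u,x})/\lambda_\beta(H_{u,x}).$$

(e) *For any law $\nu$ and compact $B\subset\Omega_\nu$, there is $\theta\in(0,1)$ such that $\mathbb P\{u^\top(Z-z)\ge\theta\}\ge\theta$ for all $u\in\mathcal S$ and $z\in B$.*

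*Proof.* (a) The measure $Q$ has no atoms, so by Fubini's theorem $Q(\partial H_{u,x})=0$ for almost every $u$. For such $u$,
$$Q(H_{u,x})+Q(H_{-u,x})=L(\beta)\le\lambda_\beta(H_{u,x})+\lambda_\beta(H_{-u,x}).$$
Hence one of the two ratios is at most one.

(b) Heights are nonnegative on $H_{u,x}$.

(c) Apply the portmanteau theorem on $[-\infty,\infty]$ to $u_k^\top W_k+a_k$, where $W_k\sim\rho_k$.

(d) Write the numerator and the denominator as integrals over $t\in[0,1]$. The speeds $|\beta_k'|$ converge in $L^1$. The height of $\beta_k(t)$ tends to $+\infty$ if $\beta(t)$ is interior to $H_{u,x}$, and to $-\infty$ if $\beta(t)\notin H_{u,x}$. Now use (c) and Fatou's lemma.

(e) For each $(u,z)$, some point $y$ of the support satisfies $u^\top(y-z)>0$. A small ball about $y$ gives a value of $\theta$ valid near $(u,z)$. Conclude by compactness. ∎

*Proof of (3.1).* Let $x$ lie on the curve. A piece of positive length around $x$ has heights at least $-\theta$. By (e), the numerator of $R(x,u)$ is positive. So either $R(x,u)=\infty$ or (b) applies. ∎

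Call a nonconstant path *regular* if its length measure gives no mass to any hyperplane, and no mass to the boundary of the convex hull of its locus. The support of $\lambda_\beta$ is the locus. Hence $\lambda_\beta(H_{u,x})>0$ for all $u$ whenever $x$ is interior to this hull.

**Lemma S2.** *Fix $\sigma>0$ and a regular path $\beta$. If $\beta_k\to\beta$ in $\mathbb W$ and $\rho_k\to\rho$ weakly, then $I_\sigma(\beta_k,\rho_k)\to I_\sigma(\beta,\rho)$. Moreover, for $p\in[0,1)$,*
$$I_\sigma\big(\beta,\,p\delta_0+(1-p)\rho\big)=pL(\beta)+(1-p)I_\sigma(\beta,\rho).\tag{S2}$$

*Proof.* We have $\lambda_{\beta_k}\to\lambda_\beta$ and $Q_k\to Q$ weakly, and neither limit charges a hyperplane. Let $\beta(t)$ be interior to the hull, and let $u_k\to u$. As in Lemma S1(c), the numerator and the denominator of $R_k(\beta_k(t),u_k)$ converge to those of $R(\beta(t),u)$. The latter denominator is positive. Thus the ratios converge uniformly on $\mathcal S$, and so their infima converge. Lemma S1(a) and the convergence of the speeds in $L^1$ give the first claim.

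At interior points of the hull, replacing $\rho$ by $p\delta_0+(1-p)\rho$ replaces $R$ by $p+(1-p)R$. This gives (S2). ∎

## S2 Templates with a Prescribed Depth

A *design* is a finite list $(v_j,a_j,c_j)_{j\le J}$ with $v_j\in\mathcal S$, $a_j\in\mathbb R\setminus\{0\}$ and $c_j>0$, such that the $2J$ vectors $\pm v_j$ are distinct. Its *score* is
$$F(\rho)=\sum_{j=1}^Jc_j\{g_\rho(v_j,a_j)-g_\rho(v_j,0)\}.$$
A weakly compact set $\mathcal N$ of probability measures is *admissible* for the design if there is $\theta\in(0,1)$ such that, for each $j\le J$ and each $\rho\in\mathcal N$, condition (A0) and at least one of (A1), (A2) hold:

- **(A0)** $\mathbb P(v_j^\top W\in\{0,-a_j\})=0$.
- **(A1)** $\mathbb P(v_j^\top W\ge\theta)\ge\theta$ and $\mathbb P(v_j^\top W\le-\theta)\ge\theta$.
- **(A2)** $a_j>0$ and $g_\rho(v_j,a_j)=g_\rho(v_j,0)$.

By (A0) and Lemma S1(c), $F$ is continuous on $\mathcal N$.

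**Proposition S3.** *Fix a design, an admissible set $\mathcal N$, $p\in[0,1)$ and $\eta>0$. There is a dense open set of nonconstant paths $\beta\in\mathbb W$, each of which satisfies*
$$\sup_{\rho\in\mathcal N}\big|I_\sigma\big(\beta,\,p\delta_0+(1-p)\rho\big)-A-bF(\rho)\big|<b\eta\tag{S3}$$
*for some $\sigma\in(0,\eta)$, $A\in\mathbb R$ and $b>0$ depending on $\beta$.*

For each $j$ we attach three small, nearly flat loops to the curve. A heavy loop facing $v_j$ has point depth close to $g_\rho(v_j,0)$. A light loop at height $a_j$ changes this value by a small multiple of $g_\rho(v_j,a_j)$, while its own point depth does not depend on $a_j$ to leading order. A third loop, facing $-v_j$, cancels the unwanted multiple of $g_\rho(v_j,0)$.

### S2.1 The Frame

To *bend* a segment $t\mapsto y_0+t(y_1-y_0)$, $t\in[0,1]$, add to it a small nonzero multiple of
$$t^2(1-t)^2\,(1,t,\dots,t^{d-1}).$$
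Every nonzero linear form is then a nonconstant polynomial in $t$, so the bent segment gives no mass to any hyperplane. If the open segment lies in the interior of a convex body, a sufficiently small bending keeps it there. Indeed, the distance to the complement of the body is concave along the segment, and so it is at least a constant times $t(1-t)$.

A path *pauses* at $q$ if it equals $q$ on a nontrivial interval. Inserting a closed path of length $\ell$ into a pause changes the path by $\ell$ in $\mathbb W$.

Put $v_{J+j}=-v_j$. Given a path, let $K$ be the convex hull of its locus, and let $\Pi_j$ be the supporting hyperplane of $K$ with outer normal $v_j$. A *frame* is a regular path for which there is $\tau>0$ such that, for each $j\le2J$:

- the path pauses at two distinct points $q_j,q_j'\in\Pi_j$, which lie on no $\Pi_l$ with $l\ne j$;
- the points $q_j-\tau v_j$ and $q_j'-\tau v_j$ are interior to $K$.

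**Lemma S4.** *Frames are dense in $\mathbb W$.*

*Proof.* Step functions are dense in $L^1$, so polygonal paths that pause at every vertex are dense in $\mathbb W$. Take one, with vertex set $V$.

Let $U$ consist of the standard basis vectors multiplied by $\pm1/2$, and of the points $v_j$ and $v_j+e_j$ for $j\le2J$. Here $e_j\perp v_j$ is nonzero and so small that $e_j\in\operatorname{int}\operatorname{conv}U$ and $v_l^\top(v_j+e_j)<1$ for $l\ne j$.

At each $y\in V$, insert a straight trip to each point of $y+\tau U$ and back, with a pause at the far end. The change in $\mathbb W$ is $O(\tau)$, and the hull becomes $K=\operatorname{conv}V+\tau\operatorname{conv}U$. Every open segment of the new path is interior to $K$. Bending all segments slightly gives a regular path with the same hull.

Let $y_j$ maximize $v_j^\top y$ over $V$. The points $q_j=y_j+\tau v_j$ and $q_j'=q_j+\tau e_j$ have the required properties. ∎

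### S2.2 The Loops

Fix a frame $\beta$, with its $K$, $\Pi_j$, $q_j$, $q_j'$ and $\tau$.

In the space $v_j^\perp$, travel from $0$ to each vector of an orthonormal basis and to its negative, returning to $0$ each time. Bend the segments slightly within $v_j^\perp$ and rescale to length one. This gives a closed path $\Lambda_j$ that is regular as a path in $v_j^\perp$. Its length measure $\kappa_j$ is a probability measure. Call $\xi\in\Lambda_j$ *inner* if it lies in the relative interior of $\operatorname{conv}\Lambda_j$. The point $0$ is inner, and so is $\kappa_j$-almost every point.

The *loop* facing $v_j$, with base $q$ and size $\ell$, is the image of $\Lambda_j$ under
$$y(\xi)=q+\ell\xi+\sigma^2|\xi|^2v_j.\tag{S4}$$
Let $\varepsilon>0$ and $\ell_j=\varepsilon^2c_j$. Put $\chi_j=1+\varepsilon$ if $a_j>0$, and $\chi_j=1+2\varepsilon$ if $a_j<0$. For each $j\le J$, insert the following loops into the pauses of the frame.

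| Loop | Facing | Base | Size |
|---|---|---|---|
| heavy | $v_j$ | $q_j$ | $\ell_j$ |
| light | $v_j$ | $q_j'+\sigma a_jv_j$ | $\varepsilon\ell_j$ |
| opposite | $-v_j$ | $q_{J+j}$ | $\chi_j\ell_j$ |

The light loop is joined to $q_j'$ by a slightly bent segment of length $O(\sigma)$, travelled in both directions. We use parameter intervals that do not depend on $\sigma$, and call the resulting path $\beta_{\varepsilon,\sigma}$. In $\mathbb W$ we have $\beta_{\varepsilon,\sigma}\to\beta_{\varepsilon,0}$ as $\sigma\to0$, and $\beta_{\varepsilon,0}\to\beta$ as $\varepsilon\to0$.

For $\sigma=0$, a loop facing $v_j$ lies in $\Pi_j$. We take $\varepsilon\le\theta$ so small that each point $y$ of such a loop lies strictly on the inner side of every $\Pi_l$, $l\ne j$, and satisfies $y-\tau v_j\in\operatorname{int}K$. The only hyperplanes charged by the length measure of $\beta_{\varepsilon,0}$ are $\Pi_1,\dots,\Pi_{2J}$, and each has mass $O(\varepsilon^2)$.

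**Lemma S5.** *For small $\sigma>0$, and sufficiently small bendings of the joining segments, $\beta_{\varepsilon,\sigma}$ is regular. The images of inner points are interior to the convex hull of its locus.*

*Proof.* Let $u\ne0$. Along a polynomial piece $\xi(t)$ of $\Lambda_j$, the polynomial $u^\top y(\xi(t))$ is nonconstant. If $u^\top v_j\ne0$, this holds because $|\xi(t)|^2$ has larger degree than $\xi(t)$. If $u^\top v_j=0$, it holds because the piece is bent. So no hyperplane is charged.

Omit the joining segments for the moment. Suppose that $u^\top y$ attains its maximum over the frame and the loops at $y(\xi_0)$, where $\xi_0$ is inner. For small $\sigma$ we have $y(\xi_0)-\tau v_j\in K$, and hence $u^\top v_j\ge0$. The function $\xi\mapsto u^\top y(\xi)$ on $v_j^\perp$ is then convex, and it is not constant on any open set. Its maximum over $\Lambda_j$ equals its maximum over $\operatorname{conv}\Lambda_j$, so it cannot be attained at $\xi_0$. This contradiction shows that $y(\xi_0)$ is interior to the hull.

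Each joining segment runs from a point of the frame to the image of the inner point $0$. Its relative interior is therefore interior to the hull, and it stays so after a small bending. Finally, almost every point of the frame is interior to $K$. ∎

### S2.3 Expansion of the Depth

**Lemma S6.** *As $\varepsilon\to0$,*
$$\limsup_{\sigma\to0}\ \sup_{\rho\in\mathcal N}\Big|I_\sigma(\beta_{\varepsilon,\sigma},\rho)-L(\beta)-\sum_{j\le J}\chi_j\ell_j-\varepsilon^3F(\rho)\Big|=o(\varepsilon^3).$$

*Proof.* Fix $\varepsilon$, and choose $\sigma_k\to0$ and $\rho_k\to\rho$ in $\mathcal N$ along which the upper limit is attained. For a fixed parameter $t$, put $x_k=\beta_{\varepsilon,\sigma_k}(t)$ and $x=\beta_{\varepsilon,0}(t)$. Let $r_k$ be the point depth at $x_k$.

To bound $\liminf r_k$ from below, it suffices to bound $\liminf R_k(x_k,u_k)$ along subsequences on which the directions $u_k$ converge. All error terms in $\varepsilon$ below are uniform in $\rho\in\mathcal N$. The constant $C$ depends only on the design and the frame.

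*1. Points of the frame.* If $x\in\operatorname{int}K$, then every $H_{u,x}$ has positive mass and a boundary of mass zero. By Lemma S1(a) and (d), $r_k\to1$.

*2. A lower bound on every loop.* Let $x_k$ be the image of an inner point $\xi_0$ on a loop facing $v_j$, $j\le2J$, and let $u_k\to u$.

If $u\ne\pm v_j$, then $H_{u,x}$ has positive mass because $\xi_0$ is inner. Its boundary is none of the $\Pi_l$, so it has mass zero. If $u=-v_j$, then $H_{u,x}$ contains the frame, and its boundary has mass $O(\varepsilon^2)$. By Lemma S1(d),
$$\liminf R_k(x_k,u_k)\ge1-C\varepsilon^2\qquad\text{if }u\ne v_j.\tag{S5}$$
If $u=v_j$, then Lemma S5, Lemma S1(b) and (c), and (A0) give $\liminf R_k(x_k,u_k)\ge g_\rho(v_j,0)$. Hence
$$\liminf r_k\ge g_\rho(v_j,0)-C\varepsilon^2.\tag{S6}$$

When $u_k\to v_j$, the heights tend to $-\infty$ almost everywhere on the frame and on the loops facing other directions. The joining segments have vanishing length. In the remaining steps, only the loops facing the limiting direction therefore contribute to the numerator and the denominator.

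From now on fix $j\le J$, and write
$$g_0=g_\rho(v_j,0),\qquad g_a=g_\rho(v_j,a_j),\qquad h=\frac{g_0+\varepsilon g_a}{1+\varepsilon1\{a_j>0\}}.$$
Note that $g_0\le h\le g_0+\varepsilon$.

*3. Upper bounds on the heavy and opposite loops.* On a loop of size $\ell$ facing $v=\pm v_j$, take $u_k$ proportional to $v-2\sigma_k^2\xi_0/\ell$. By (S4),
$$(v-2\sigma_k^2\xi_0/\ell)^\top\big(y(\xi)-y(\xi_0)\big)=\sigma_k^2|\xi-\xi_0|^2 .$$
So the halfspace contains the whole loop, and the heights on this loop tend to $0$. Seen from the heavy loop, the heights on the light loop tend to $a_j$. Using (A0), we obtain
$$\limsup r_k\le h\ \text{ on the heavy loop},\qquad\limsup r_k\le1-g_0\ \text{ on the opposite loop}.$$

*4. An upper bound on the light loop.* Take $u_k$ proportional to $v_j+\sigma_kw$, where
$$w=(a_j+\varepsilon)\,\frac{q_j-q_j'}{|q_j-q_j'|^2}.$$
The limiting heights on the heavy loop are
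$$-a_j+w^\top(q_j-q_j')+O(\varepsilon^2)=\varepsilon+O(\varepsilon^2),$$
and they lie in $(0,2\varepsilon)$ for small $\varepsilon$. In the limit, the denominator is at least $\ell_j$ and the numerator is at most $\ell_jg_\rho(v_j,2\varepsilon)+\varepsilon\ell_j$. Thus
$$\limsup r_k\le g_\rho(v_j,2\varepsilon)+\varepsilon=g_0+o(1).$$
The $o(1)$ is uniform on $\mathcal N$, by compactness, (A0) and Lemma S1(c).

*5. A sharper lower bound on the heavy loop.* Choose $M\ge2$ such that $\mathbb P(|W|>M)\le\theta/2$ for all laws in $\mathcal N$. Let $2\varsigma$ be the distance from $\xi_0$ to the relative boundary of $\operatorname{conv}\Lambda_j$. We claim that
$$\liminf r_k\ge h-C\varepsilon^2\qquad\text{if }\varsigma\ge3M\varepsilon/\theta^2.\tag{S7}$$

Under (A2) we have $h=g_0$, and the claim is (S6). Assume (A1). Then $g_0\le1-\theta$, so $h\le1$. By (S5), it suffices to show that $\liminf R_k(x_k,u_k)\ge h$ when $u_k\to v_j$. Let $w_k$ be the component of $u_k/\sigma_k$ orthogonal to $v_j$. The height of the point $\xi$ of the heavy loop is $\ell_jw_k^\top(\xi-\xi_0)+O(\sigma_k)$.

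Suppose first that $w_k\to0$. The heights tend to $0$ on the heavy loop and to $a_j$ on the light loop. The numerator tends to $\ell_j(g_0+\varepsilon g_a)$, and the upper limit of the denominator is at most $\ell_j(1+\varepsilon1\{a_j>0\})$. This gives the bound $h$.

Otherwise, pass to a subsequence with $\ell_j|w_k|\to s\in(0,\infty]$ and $w_k/|w_k|\to e$. Let $Y=e^\top(\xi-\xi_0)$ with $\xi\sim\kappa_j$, and put $\varphi=\mathbb P(Y>0)$. The law of $Y$ has no atoms. It gives each subinterval of $[-2\varsigma,2\varsigma]$ a mass at least equal to its length, because the path $\Lambda_j$ crosses the corresponding slab. The function $g_\rho(v_j,\cdot)$ has at most countably many jumps, so Lemma S1(c) gives
$$\liminf R_k(x_k,u_k)\ge\frac{\mathbb E\,g_\rho(v_j,sY)}{\varphi+\varepsilon}.$$
On $\{Y>0\}$ the integrand is at least $g_0$. There is also a surplus, whatever the value of $s$:

- If $s\ge M/\varsigma$, the integrand is at least $1-\theta/2\ge g_0+\theta/2$ on $\{\varsigma\le Y\le2\varsigma\}$.
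- If $s<M/\varsigma$, it is at least $g_\rho(v_j,-\theta)\ge\theta$ on $\{-\theta\varsigma/M\le Y<0\}$.

In both cases
$$\mathbb E\,g_\rho(v_j,sY)\ge\varphi g_0+\theta^2\varsigma/M\ge\varphi g_0+3\varepsilon.$$
Since $\varphi+\varepsilon\le2$, the ratio is at least $g_0+\varepsilon\ge h$. This proves (S7).

*6. Summation.* The points excluded in (S7) have $\kappa_j$-measure $o(1)$ as $\varepsilon\to0$. At the inner ones, (S6) gives $\liminf r_k\ge h-\varepsilon-C\varepsilon^2$. We now integrate, using Fatou's lemma in both directions and the convergence of the speeds in $L^1$. In the limit, the frame contributes $L(\beta)$ and the joining segments contribute $0$. The heavy, light and opposite loops contribute
$$\ell_j\{h+o(\varepsilon)\},\qquad\varepsilon\ell_j\{g_0+o(1)\},\qquad\chi_j\ell_j\{1-g_0+O(\varepsilon^2)\}.$$
For either sign of $a_j$, the choice of $\chi_j$ gives
$$h+\varepsilon g_0=\chi_jg_0+\varepsilon(g_a-g_0)+O(\varepsilon^2).$$
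The three contributions thus add up to $\chi_j\ell_j+\varepsilon^3c_j(g_a-g_0)+o(\varepsilon^3)$. Sum over $j$ and use $F(\rho_k)\to F(\rho)$. ∎

*Proof of Proposition S3.* Every nonempty open subset of $\mathbb W$ contains a frame, by Lemma S4. Choose $\varepsilon$ small and then $\sigma<\eta$ small. The path $\beta_{\varepsilon,\sigma}$ lies in the same open set, and it is regular by Lemma S5. By Lemma S6 and (S2), it satisfies (S3) with $b=(1-p)\varepsilon^3$.

By Lemma S2 and the compactness of $\mathcal N$, (S3) holds on a neighbourhood of $\beta_{\varepsilon,\sigma}$, with the same $\sigma$, $A$ and $b$. The union of all these neighbourhoods is open and dense. ∎

## S3 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Fix $n\ge3$ and $z_1,\dots,z_n$ in general position. For each $j\le n$, choose an index $l\ne j$. By general position, some unit vector is orthogonal to $z_j-z_l$ and to no other difference of two of the points. Since $n\ge3$, we can choose its sign so that a third point has a larger projection than $z_j$. A small perturbation gives $v_j\in\mathcal S$ and $a_j>0$ such that
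$$0<v_j^\top(z_j-z_l)<a_j<|v_j^\top(z_i-z_{i'})|\quad\text{for all pairs }\{i,i'\}\ne\{j,l\},\qquad\max_iv_j^\top(z_i-z_j)>0.\tag{S8}$$
These conditions are open in $v_j$, so we can make all the vectors $\pm v_j$ distinct. They also persist on a closed ball $\mathcal B$ of configurations centred at $(z_1,\dots,z_n)$.

For a configuration in $\mathcal B$, let $\rho_i$ be the uniform law on $\{z_{i'}-z_i:i'\ne i\}$. The set $\mathcal N$ of all these laws is weakly compact. By (S8), condition (A0) holds, and
$$g_{\rho_i}(v_j,a_j)-g_{\rho_i}(v_j,0)=\frac{1\{i=j\}}{n-1}.$$
So (A2) holds when $i\ne j$. When $i=j$, (A1) holds by (S8), with one $\theta$ for all of $\mathcal B$. Thus $\mathcal N$ is admissible.

Given a permutation, set $c_{i_1}=1,\dots,c_{i_n}=n$. Then $F(\rho_i)=c_i/(n-1)$. For $Z\sim\nu_n$, the law of $Z-z_i$ is $\frac1n\delta_0+\frac{n-1}n\rho_i$. Apply Proposition S3 with $p=1/n$ and $\eta=1/k$, where $k\ge2n$. By (S1), we obtain a dense open set of templates, each of which realizes the permutation throughout $\mathcal B$ at some $\sigma<1/k$.

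For each $n$, the interiors of countably many balls $\mathcal B$ cover all configurations in general position. Intersect the dense open sets over all $n$, these balls, all permutations and all $k\ge2n$. ∎

*Proof of Theorem 3.2.* Let $B\subset\Omega_\nu$ be compact, and let $\rho_z$ be the law of $Z-z$. Since $\nu$ has a density, Lemma S1(e) shows that $\{\rho_z:z\in B\}$ is admissible for every design. We claim that the functions $z\mapsto F(\rho_z)$, as the design varies, are dense in $C(B)$.

Put $s_{v,a}(z)=g_{\rho_z}(v,a)-g_{\rho_z}(v,0)$. This is jointly continuous in $(v,a,z)$, and $s_{-v,-a}=-s_{v,a}$. Negative weights can therefore be absorbed by a change of sign, and the directions can be made distinct by a perturbation. So the closure of the set of scores is the closed linear span of the $s_{v,a}$.

Let $\zeta$ be a finite signed measure on $B$ that annihilates every $s_{v,a}$, and put $\Gamma=\int\rho_z\,d\zeta(z)$. Each one-dimensional projection of $\Gamma$ vanishes on all intervals $[-a,0)$ and $[0,a)$, $a>0$, and is therefore zero. Taking Fourier transforms gives $\hat\nu(t)\hat\zeta(-t)=\hat\Gamma(t)=0$ for all $t$. Thus $\hat\zeta$ vanishes near the origin. It is real analytic because $B$ is compact, so $\zeta=0$. The Hahn–Banach theorem proves the claim.

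Now take compact sets $B_k\subset\Omega_\nu$ such that every compact subset of $\Omega_\nu$ lies in $B_k$ for all large $k$. For each $k$, take a countable set of designs whose scores are dense in $C(B_k)$. Apply Proposition S3 to each of them with $p=0$ and $\eta=1/k$, and intersect all the resulting sets.

Let the template belong to this intersection, and let $f$ be continuous. For each $k$, choose one of these scores within $1/k$ of $f$ on $B_k$. By (S1) and (S3), there are $\sigma_k<1/k$, $A_k$ and $b_k>0$ such that $(D_{\sigma_k}(\cdot|\nu)-A_k)/b_k$ is within $2/k$ of $f$ on $B_k$. ∎

## S4 Proofs for the Examples

Let $W=Z-z$, and let $\bar h(u)$ be the maximum of $u^\top y$ over the template. Define the cap length
$$G_u(s)=\lambda_\beta\{y:u^\top y\ge\bar h(u)-s\},$$
which is zero for $s<0$. By Fubini's theorem,
$$R(x,u)=\frac{\mathbb E\,G_u(h+\sigma u^\top W)}{G_u(h)},\qquad\text{where now } h=\bar h(u)-u^\top x.\tag{S9}$$

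*Proof of Theorem 4.1.* Take $\theta$ from Lemma S1(e), and put
$$m=\sup_{z\in B}\mathbb E|W|\ \ (\ge\theta^2),\qquad M=\frac{2m}\theta,\qquad M'=\frac{8mM}{\theta^2},\qquad N_0=\max\{12,4/\theta\}.$$
Let $\alpha=2\pi/N$, $\omega=\sigma/\sin\alpha$ and $g_j=\mathbb P(v_j^\top W\ge0)\le1-\theta$. Let $x$ lie on side $j$, at distance $\tau>0$ from the nearest vertex, and let $\gamma$ be the angle between $u$ and $v_j$. The estimates below hold for all small $\sigma$, uniformly in $x$, $u$ and $z\in B$.

*1. The normal direction.* We have $G_{v_j}(s)=1+2s/\sin\alpha$ for $0\le s\le\sin\alpha$, and $G_{v_j}\le N$. Since $\mathbb E|Z|<\infty$, (S9) gives
$$R_j:=R(x,v_j)=g_j+2\omega\,\mathbb E(v_j^\top W)_++o(\sigma).\tag{S10}$$
In particular, $g_j\le R_j\le g_j+3m\omega\le1-\theta/2$.

*2. Directions with $\gamma\ge2\alpha$.* Such a $u$ is not an outer normal at any point $x$ of the closed side $j$. So $H_{u,x}$ has positive mass. If its boundary contains a side, then $H_{u,x}$ contains the whole polygon. Lemma S1(d) and compactness give
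$$R(x,u)\ge1-2/N\ge1-\theta/2\ge R_j.$$

*3. Directions with $0<\gamma<2\alpha$.* Let $t\in[\tau,1)$ be the length of the part of side $j$ in $H_{u,x}$. Then $h\ge t\sin\gamma$. Every side that meets $H_{u,x}$ has its normal within $3\alpha\le\pi/2$ of $u$. The sides therefore become steeper on both branches descending from the top of the cap, and $G_u$ is concave on $[0,h]$. It follows that
$$G_u(h+s)\ge G_u(h)(1-s_-/h)\qquad\text{for all real }s,$$
where $s_-=\max\{-s,0\}$. A first consequence is
$$R(x,u)\ge1-\sigma m/h.\tag{S11}$$
Next, $v_j^\top W\ge0$ implies $u^\top W\ge-|W|\sin\gamma$. Treating the cases $u^\top W\ge\theta$ and $u^\top W<\theta$ separately, we get
$$G_u(h+\sigma u^\top W)\ge G_u(h)\Big(1-\frac{\sigma|W|}t\Big)1\{v_j^\top W\ge0\}+\{G_u(h+\theta\sigma)-G_u(h)\}1\{u^\top W\ge\theta\}.$$
Taking expectations,
$$R(x,u)\ge g_j-\frac{\sigma m}t+\theta\,\frac{G_u(h+\theta\sigma)-G_u(h)}{G_u(h)}.\tag{S12}$$

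*4. Points with $\tau\ge M'\omega$.* We show that $r(x)=R_j$. Only the directions of Step 3 remain. If $h\ge M\sigma$, then (S11) gives $R(x,u)\ge1-\theta/2\ge R_j$.

If $h<M\sigma$, then $\sin\gamma\le M\sigma/\tau\le\frac12\sin\alpha$, so $\gamma\le\alpha/2$. The cap consists of a length $t$ of side $j$ and a length $t\sin\gamma/\sin(\alpha-\gamma)\le t$ of the next side. Thus $G_u(h)\le2t$. The rest of side $j$ has length at least $\tau$, and so
$$G_u(h+\theta\sigma)-G_u(h)\ge\min\{\tau,\ \theta\sigma/\sin\gamma\}\ge\theta\tau/M.$$
Now (S12), $\sigma\le\omega$ and $t\le1$ give
$$R(x,u)\ge g_j+\frac1t\Big(\frac{\theta^2\tau}{2M}-\sigma m\Big)\ge g_j+3m\omega\ge R_j.$$

*5. Integration.* At the remaining points, Steps 1 and 2 and (S12) give $g_j-\min\{1,\sigma m/\tau\}\le r(x)\le R_j$. The integral of $r$ over side $j$ therefore differs from $R_j$ by at most
$$2\int_0^{M'\omega}\big(3m\omega+\min\{1,\sigma m/\tau\}\big)\,d\tau=6mM'\omega^2+2\sigma m\Big(1+\log\frac{M'}{m\sin\alpha}\Big).$$
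After division by $\omega$, the upper limit of this quantity as $\sigma\to0$ is $O(N^{-1}\log N)$.

Since $N$ is even, the normals come in opposite pairs. Hence $\frac1N\sum_jg_j=\frac12+T(z)$, and comparison with a Riemann integral gives
$$\frac2N\sum_j(v_j^\top W)_+=\frac1N\sum_j|v_j^\top W|=\Big(\frac2\pi+O(N^{-1})\Big)|W| .$$
Averaging (S10) over $j$ completes the proof. ∎

*Proof of Proposition 4.2.* Let $x$ be in the relative interior of segment $j$. The numerator of $R(x,v_j)$ can be written as $\psi_{j,\sigma}(v_j^\top z)$. Here $\psi_{j,\sigma}$ is nonincreasing, does not depend on $x$, and satisfies $\psi_{j,\sigma}(a)\to\Phi(-a)$ as $\sigma\to0$. The directions $v_j$ and $-v_j$ have denominators $1$ and $2$, and their numerators add up to $2$. For all $z$ and $\sigma$, therefore,
$$r(x)\le\min\big\{\psi_{j,\sigma}(v_j^\top z),\ 1-\psi_{j,\sigma}(v_j^\top z)/2\big\}\le2/3.\tag{S13}$$

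For the lower bound, fix $z$ and let $\sigma_k\to0$ and $u_k\to u$. If $u\ne\pm v_j$, Lemma S1(d) gives $\liminf R_k\ge1$. If $u=v_j$, Lemma S1(b) gives $\liminf R_k\ge g_j$. If $u=-v_j$, the heights tend to $+\infty$ almost everywhere on the other segment. With $s_k\le1$ the length of segment $j$ in $H_{u_k,x}$, we then get
$$R_k(x,u_k)\ge\frac{1+s_k(1-g_j)}{1+s_k}-o(1)\ge1-\frac{g_j}2-o(1).$$
Dominated convergence proves the limit formula.

The limit equals $2/3$ at the point $z^*$ defined by $v_1^\top z^*=v_2^\top z^*=-\Phi^{-1}(2/3)$. By (S13), near-maximizers $z_\sigma$ have depth tending to $2/3$, and they satisfy $\psi_{j,\sigma}(v_j^\top z_\sigma)\to2/3$ for $j=1,2$. The functions $\psi_{j,\sigma}$ are monotone with a strictly decreasing limit, so $z_\sigma\to z^*$. Finally, $z^*$ lies on the axis of the V, and each $v_j$ has a component of size $\sin(\phi/2)$ along this axis. ∎

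*Proof of Proposition 4.3.* *1. The centre.* The curve is not contained in the segment joining its endpoints. So for some $v\in\mathcal S$, the maximum of $v^\top\beta$ exceeds its values at both endpoints. For large $a$, a point of the curve farthest from $-av$ is then $\beta(s_0)$ with $0<s_0<1$.

Let $u_0$ be the unit vector along $\beta(s_0)+av$. The curve is injective and lies in the ball with centre $-av$ passing through $\beta(s_0)$. Hence $u_0^\top\beta$ has its unique maximum at $s_0$. Differentiating $|\beta+av|^2$ twice gives $u_0^\top\beta''(s_0)<0$.

Let $u(s)$ be the normalized projection of $u_0$ onto $\beta'(s)^\perp$. For $s$ in a small compact interval $V$ around $s_0$, the function $u(s)^\top\beta$ has a unique, nondegenerate maximum at $s$. By Taylor's formula, $G_{u(s)}(t)/\sqrt t$ converges as $t\downarrow0$, uniformly on $V$, to a positive continuous function of $s$. It is also bounded over $s\in V$ and $t>0$.

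Fix $s$ interior to $V$, and $M>0$. The intermediate value theorem gives $s_\sigma\to s$ with
$$u(s_\sigma)^\top\{\beta(s_\sigma)-\beta(s)\}=M\sigma .$$
By (S9) with $z=0$ and dominated convergence,
$$R\big(\beta(s),u(s_\sigma)\big)\to\mathbb E\,(1+Z_1/M)_+^{1/2},\qquad Z_1\sim N(0,1).$$
As $M\to\infty$ this expectation is $1-1/(8M^2)+o(M^{-2})$, so it is less than one for some $M$. The arc $\beta(V)$ has positive length and $r\le1$ everywhere. Fatou's lemma gives $\limsup D(\mathcal C|P_\sigma)<1$.

*2. The shrunken curve.* Let $\mu=\mu_{\mathcal C}$ and $Q_\sigma=Q_{P_\sigma}$, and let $\mu_\sigma$ be the arc-length probability measure of $(1-\sqrt\sigma)\mathcal C$. Choose $c_0>0$ so that the closed ball of radius $c_0$ about the origin is interior to the hull. Let $H=\{y:u^\top y\ge c\}$ with $u\in\mathcal S$. We always have $Q_\sigma(H)>0$.

If $c>c_0$, then
$$\mu_\sigma(H)\le\mu\{u^\top y\ge c+c_0\sqrt\sigma\}\le Q_\sigma(H)/\Phi(c_0/\sqrt\sigma).$$
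If $c\le c_0$, then $\mu(H)$ is bounded below by a positive constant. Both $Q_\sigma$ and $\mu_\sigma$ converge weakly to $\mu$, which charges no hyperplane. By the argument of Lemma S1(c), this convergence is uniform over halfspaces.

The two cases give $\inf_HQ_\sigma(H)/\mu_\sigma(H)\ge1-o(1)$. The depth is at most one, by the argument of Lemma S1(a), so it tends to one. ∎
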